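# The Radius of Analyticity of Unique and Strictly Complementary Solutions of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Jarre proved that a unique and strictly complementary solution of a linear semidefinite program is differentiable under sufficiently small perturbations of the data. We determine how small the perturbations must be. Let the constraint matrices be orthonormal, let $\kappa$ be the norm of the derivative, and let $\gamma$ and $\Gamma$ be the smallest and the largest positive eigenvalue of the optimal primal and dual matrices. We show that, in a norm on the data adapted to the solution, the solution stays unique and strictly complementary and is given by its Taylor series on a ball of radius $\gamma/(16\kappa)$, in every dimension. The Kantorovich theorem yields in general only a radius of order $\kappa^{-2}$. Conversely, for every such program the Taylor series represents the solution on no ball of radius greater than $c_n\Gamma/\kappa$, where $c_n$ depends only on the order $n$ of the matrices. A change of variables achieves $\gamma=\Gamma=1$, and the two bounds then agree up to a factor that depends only on $n$. In this scaling, the distance to the programs without a unique and strictly complementary solution lies between $1/(16\kappa)$ and $10/\sqrt\kappa$. Examples show that both exponents are attained.

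**Keywords:** Linear semidefinite program, sensitivity, radius of analyticity, condition number.

## 1 Introduction

We are concerned with the range of validity of sensitivity analysis for a linear semidefinite program whose primal and dual solutions are unique and strictly complementary. Freund and Jarre [8] showed that these solutions are differentiable functions of all the data, and that the derivative solves a nonsingular linear system. Shapiro [16] had earlier obtained differentiability in a more general setting. The implicit function theorem even gives analyticity, but it does not say on what neighborhood. In this paper we show, under the same assumptions, that the neighborhood has a radius proportional to $1/\kappa$, where $\kappa$ is the norm of the derivative. We also show that, for fixed dimension and after a suitable scaling, this order is exact on every instance.

The closest earlier work is that of Nayakkankuppam and Overton [13], who obtained an explicit neighborhood from the Kantorovich theorem. The hypothesis of that theorem bounds a product of two quantities, each of which contains the inverse Jacobian. It therefore certifies in general only a radius of order $\kappa^{-2}$. For arbitrary nonlinear equations nothing better is true: the solution of $x/\kappa+x^2=t$ has a branch point at $t=-1/(4\kappa^2)$. A radius of order $1/\kappa$ is classical in two special cases of semidefinite programming. One is linear programming, where it follows from the perturbation theory of the basis matrix, and the other is a simple extreme eigenvalue [11]. To our knowledge, such a radius has not been established for general semidefinite programs, nor has a matching upper bound.

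Other work addresses different aspects of sensitivity. Strong regularity and robust isolated calmness are characterized in [4] and [6], and smoothness of solution maps of composite programs is studied in [9]. These results are local. The papers [3, 10, 12] describe the solutions of one-parameter families, and [2] tracks them numerically, assuming regularity along the whole path. Error bounds under strict complementarity, which estimate the distance of a point from the solution set, are derived in [7, 14].

Our proof rests on the fact that a perturbation of size $\epsilon$ moves the solution on two scales. The positive eigenvalues may change by $\kappa\epsilon$, but the ranges of the optimal matrices turn only by an amount of order $\sqrt\kappa\,\epsilon$. Every nonlinear term in the optimality conditions contains this rotation as a factor.

Section 2 fixes the notation and recalls the result of [8]. Section 3 contains the theorem and its proof. Section 4 gives two examples on the sharpness of the bounds.

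## 2 Notation and known results

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and write $C\bullet X=\operatorname{trace}(C^TX)$. Matrices $A^{(1)},\dots,A^{(m)}\in\mathcal S^n$, $m\ge1$, define the map $\mathcal A(X)=(A^{(i)}\bullet X)_{i=1}^m$, whose adjoint is $\mathcal A^*(y)=\sum_i y_iA^{(i)}$. The data $d=(\mathcal A,b,C)$ determine the programs

$$(P)\quad \min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.$$

A *solution* of $d$ is a triple $z=(X,y,S)$ with

$$\mathcal A(X)=b,\qquad \mathcal A^*(y)+S=C,\qquad XS=0,\qquad X\succeq0,\qquad S\succeq0 .$$

A solution exists if both programs are strictly feasible. Whenever one exists, the solutions are exactly the pairs of optimal points of $(P)$ and $(D)$, and so they form a convex set. We call $d$ *regular* if it has exactly one solution $\bar z=(\bar X,\bar y,\bar S)$ and this solution is strictly complementary, that is, $\bar X+\bar S\succ0$. For regular $d$ we put

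$$\gamma:=\lambda_{\min}(\bar X+\bar S),\qquad \Gamma:=\lambda_{\max}(\bar X+\bar S).$$

Vectors, matrices and tuples of these carry the Euclidean (Frobenius) norm, and linear maps carry the induced operator norm. If $d$ is regular, then $\mathcal A^*$ is injective, because $\bar y$ is unique. After multiplying $\mathcal A$ and $b$ by $(\mathcal A\mathcal A^*)^{-1/2}$, we may thus assume that

$$\mathcal A\mathcal A^*=I. \tag{1}$$

This only fixes a norm on $\mathbb R^m$. Perturbed data need not satisfy (1).

For a triple $w=(X,y,S)$ and a perturbation $\delta=(\Delta\mathcal A,\Delta b,\Delta C)$, let

$$Jw:=(\mathcal A(X),\ \mathcal A^*(y)+S),\qquad J_\delta w:=(\Delta\mathcal A(X),\ \Delta\mathcal A^*(y)),\qquad r(\delta):=(\Delta b,\Delta C)-J_\delta\bar z .$$

Thus $r(\delta)$ is the residual of $\bar z$ in the perturbed constraints. We measure perturbations by the norm

$$\|\delta\|:=\|r(\delta)\|+\gamma\|\Delta\mathcal A\|. \tag{2}$$

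It equals $\|(\Delta b,\Delta C)\|$ if $\Delta\mathcal A=0$, and it never exceeds $\|(\Delta b,\Delta C)\|+(\gamma+\|(\bar X,\bar y)\|)\|\Delta\mathcal A\|$.

The result of Freund and Jarre [8, Theorem 1 and Corollary 1] is as follows. If $d$ is regular and both programs are strictly feasible, then for every $r\in\mathbb R^m\times\mathcal S^n$ the system

$$J\dot z=r,\qquad \dot X\bar S+\bar X\dot S=0 \tag{3}$$

has a unique solution $\dot z=(\dot X,\dot y,\dot S)=:Kr$. Moreover, the solution of $d+\delta$ is differentiable at $\delta=0$, with derivative $\delta\mapsto Kr(\delta)$. The norm of this derivative is

$$\kappa:=\|K\|.$$

Taking $r=(p,0)$ and using (1), we see that $\kappa\ge1$.

We shall need two identities. First, if $Jw=(p,Q)$ and $Jw'=(p',Q')$, then

$$X\bullet S'=X\bullet Q'-p^Ty'. \tag{4}$$

In particular, the skew form $\omega(w,w'):=X\bullet S'-S\bullet X'$ satisfies

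$$\omega(w,w')=X\bullet Q'+y^Tp'\qquad\text{if } Jw=0. \tag{5}$$

Second, for regular $d$, choose an orthonormal basis in which $\bar X=\operatorname{diag}(\Lambda,0)$ and $\bar S=\operatorname{diag}(0,\Sigma)$, where $\Lambda$ and $\Sigma$ are positive diagonal matrices of orders $k$ and $n-k$. Partition all matrices accordingly, and set

$$U(w):=\Lambda^{-1/2}X_{12}\Sigma^{1/2},\qquad V(w):=\Lambda^{1/2}S_{12}\Sigma^{-1/2},\qquad [w]:=\big(\|U(w)\|^2+\|V(w)\|^2\big)^{1/2}.$$

Then

$$X\bullet S'=X_{11}\bullet S'_{11}+X_{22}\bullet S'_{22}+2\,U(w)\bullet V(w'). \tag{6}$$

The second equation in (3) describes the space

$$\mathcal T:=\{w:\ S_{11}=0,\ X_{22}=0,\ U(w)+V(w)=0\},$$

which has dimension $m+n(n+1)/2$. By (6), the form $\omega$ vanishes on $\mathcal T\times\mathcal T$, and $X\bullet S=-[w]^2$ for $w\in\mathcal T$.

The argument of [1, 8] shows that regularity alone suffices for $K$ to exist. Indeed, if $w\in\mathcal T$ and $Jw=0$, then $[w]=0$ by (4). Hence $\bar z+tw$ is a solution for small $|t|$, and so $w=0$.

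Finally, we allow complex perturbations. All linear maps are then extended complex-linearly, matrices are complex symmetric, and the norms are the Hermitian ones.

## 3 A perturbation theorem with an explicit radius

We associate two radii with regular data $d$. The *radius of analyticity* $R$ is the supremum of all $s$ for which there is a holomorphic map $z(\delta)$ on the complex ball $\|\delta\|<s$ whose value at each real $\delta$ is a solution of $d+\delta$. This is the largest ball on which the Taylor series, grouped by degree, converges locally uniformly and represents the solution. The *distance to nonregularity* is

$$\rho:=\inf\{\|\delta\|:\ \delta \text{ is real and } d+\delta\text{ is not regular}\}.$$

**Theorem 1** *Let $d$ be regular and satisfy (1), and let perturbations be measured by (2).*

*(a) There is a holomorphic map $z(\delta)=(X(\delta),y(\delta),S(\delta))$ on the complex ball*

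$$\|\delta\|<\frac{\gamma}{16\kappa} \tag{7}$$

*with the following properties. For real $\delta$ in this ball, $d+\delta$ is regular, its solution is $z(\delta)$, and $X(\delta)$ and $S(\delta)$ have the ranks of $\bar X$ and $\bar S$. Throughout the ball,*

$$\|z(\delta)-\bar z\|\le2\kappa\|\delta\|,\qquad \|z(\delta)-\bar z-Kr(\delta)\|\le\frac{18\kappa^2\|\delta\|^2}{\gamma}. \tag{8}$$

*The term $z_j$ of degree $j\ge1$ in the Taylor series of $z$ satisfies*

$$\|z_j(\delta)\|\le\frac\gamma8\Big(\frac{16\kappa\|\delta\|}{\gamma}\Big)^j. \tag{9}$$

*(b) The two radii satisfy*

$$\frac{\gamma}{16\kappa}\le R\le\rho\le\min\Big\{\gamma,\ 10\sqrt{\gamma\Gamma/\kappa}\Big\}.$$

*(c) There is a constant $c_n$, depending only on $n$, such that $R\le c_n\Gamma/\kappa$.*

**Remark 1** Part (a) contains [8, Theorem 1], and the assumptions of the two theorems are equivalent. Indeed, by (a), the data $(\mathcal A,b-\epsilon\mathcal A(I),C-\epsilon I)$ have a solution for small $\epsilon>0$. Adding $\epsilon I$ to its two matrices gives strictly feasible points for $d$.

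**Remark 2** For a general quadratic system whose inverse Jacobian has norm of order $\kappa$, the guaranteed radius has order $\kappa^{-2}$, the linearization error has order $\kappa^3\|\delta\|^2$, and the $j$th Taylor coefficient has order $\kappa^{2j-1}$. The scalar equation in Section 1 attains all three. Part (a) replaces these powers by $\kappa^{-1}$, $\kappa^2$ and $\kappa^j$, with constants independent of $n$, $m$ and $\Gamma$. Example 2 below compares (7) with the Kantorovich approach used in [13].

**Remark 3** On $\mathcal T$, the quantity $[w]^2$ is the curvature term in the second-order conditions of Shapiro [16]. Its sign is used in [1, 8] to prove nonsingularity. The new step here is the weighted estimate of Lemma 1, in which the off-diagonal complementarity residual is amplified only by $\sqrt\kappa$.

**Remark 4** Part (b) compares a condition number with a distance to ill-posedness, in the spirit of Demmel [5]. Lemmas 2 and 3 below are auxiliary. Lemma 2 is close to known characterizations of smooth solution maps; see [9]. Lemma 3 is a simple instance of the principle that bounded valency yields Bernstein-type inequalities; see [15].

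We now prove the three parts in order. Each uses one lemma.

Dividing $b$, $C$, $\Delta b$ and $\Delta C$ by $\gamma$ divides the solutions and $\|\delta\|$ by $\gamma$, and it leaves $K$ and $[\,\cdot\,]$ unchanged. For part (a) we may therefore assume that $\gamma=1$. We work with the norm

$$N(w):=\max\{\|w\|,\ \sqrt\kappa\,[w]\}.$$

**Lemma 1** *Let $d$ be as in Theorem 1. For every $r$, every pair $G=(G_1,G_2)$ of symmetric matrices of orders $k$ and $n-k$, and every $k\times(n-k)$ matrix $B$, real or complex, the system*

$$Jw=r,\qquad (S_{11},X_{22})=G,\qquad U(w)+V(w)=B$$

*has a unique solution $w=L(r,G,B)$, and*

$$N(w)\le\kappa\|r\|+\sqrt2\,\kappa\|G\|+2\sqrt\kappa\,\|B\|. \tag{10}$$

**Proof.** If $w^0$ is any triple that satisfies the last two equations, then $w=w^0+K(r-Jw^0)$ is the unique solution. By linearity we may treat $r$, $G$ and $B$ separately. We may also take them real, since $\|\cdot\|^2$ and $[\,\cdot\,]^2$ are additive over real and imaginary parts.

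Let $G=0$ and $B=0$, and write $r=(p,Q)$. Then $w=Kr\in\mathcal T$ and $\|w\|\le\kappa\|r\|$. By (4),

$$[Kr]^2=-X\bullet S=p^Ty-Q\bullet X\le\kappa\|r\|^2. \tag{11}$$

Hence $N(w)\le\kappa\|r\|$.

Let $r=0$ and $B=0$. Take $w^0=(\operatorname{diag}(0,G_2),\,0,\,\operatorname{diag}(G_1,0))$. This triple is orthogonal to $\mathcal T$, and $\|Jw^0\|\le\|G\|$ by (1). Thus $\|w\|^2\le(1+\kappa^2)\|G\|^2\le2\kappa^2\|G\|^2$. Moreover, $X\bullet S=0$ by (4), and so (6) gives

$$[w]^2=X_{11}\bullet G_1+S_{22}\bullet G_2\le\|w\|\,\|G\|\le\sqrt2\,\kappa\|G\|^2 .$$

Hence $N(w)\le\sqrt2\,\kappa\|G\|$.

Let $r=0$ and $G=0$. By (4) and (6) we have $U(w)\bullet V(w)=0$, and so $[w]=\|B\|$. To bound $\|w\|$, we pair $w$ with $w':=K(y,X)\in\mathcal T$. By (5), (6) and (11),

$$\|(y,X)\|^2=\omega(w,w')=-2\,B\bullet U(w')\le\sqrt2\,\|B\|\,[w']\le\sqrt{2\kappa}\,\|B\|\,\|(y,X)\|.$$

Since $\|S\|=\|\mathcal A^*(y)\|=\|y\|$, it follows that $\|w\|^2\le2\|(y,X)\|^2\le4\kappa\|B\|^2$. Hence $N(w)\le2\sqrt\kappa\,\|B\|$. $\square$

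**Proof of Theorem 1(a).** Let $\gamma=1$. We first write the optimality conditions as a fixed-point equation for the increment $w=(X,y,S)$ of the solution. Suppose that $\|w\|<1$, abbreviate $U=U(w)$ and $V=V(w)$, and put

$$E=E(w):=\Lambda^{-1/2}X_{11}\Lambda^{-1/2},\qquad F=F(w):=\Sigma^{-1/2}S_{22}\Sigma^{-1/2}.$$

Since $\Lambda\succeq I$ and $\Sigma\succeq I$, we have $\|E\|^2+\|F\|^2\le\|w\|^2<1$. Thus $\hat X:=\Lambda+X_{11}$ and $\hat S:=\Sigma+S_{22}$ are invertible, and they are positive definite if $w$ is real. Define

$$\begin{aligned}
B(w)&:=-EV-UF,\\
G_1(w)&:=S_{12}\hat S^{-1}S_{12}^T=\Lambda^{-1/2}V(I+F)^{-1}V^T\Lambda^{-1/2},\\
G_2(w)&:=X_{12}^T\hat X^{-1}X_{12}=\Sigma^{-1/2}U^T(I+E)^{-1}U\Sigma^{-1/2}.
\end{aligned}$$

The $(1,2)$ block of $(\bar X+X)(\bar S+S)$ is $\hat XS_{12}+X_{12}\hat S$. It vanishes if and only if $U+V=B(w)$. In that case $X_{12}=\hat XT$ and $S_{12}=-T\hat S$ for some matrix $T$, and the diagonal blocks of the product are

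$$\hat X(S_{11}-T\hat ST^T)\qquad\text{and}\qquad (X_{22}-T^T\hat XT)\hat S .$$

These vanish if and only if $(S_{11},X_{22})=G(w)$. When all three blocks vanish, we have

$$\bar X+X=\begin{bmatrix}I\\T^T\end{bmatrix}\hat X\begin{bmatrix}I&T\end{bmatrix},\qquad \bar S+S=\begin{bmatrix}-T\\I\end{bmatrix}\hat S\begin{bmatrix}-T^T&I\end{bmatrix}.$$

The whole product is then zero, and for real $w$ the two matrices are positive semidefinite of ranks $k$ and $n-k$.

The perturbed linear constraints read $Jw=r(\delta)-J_\delta w$. Consequently, for real $\delta$ and real $w$ with $\|w\|<1$, the triple $\bar z+w$ is a solution of $d+\delta$ if and only if

$$w=\Phi_\delta(w):=L\big(r(\delta)-J_\delta w,\ G(w),\ B(w)\big). \tag{12}$$

Every such solution is strictly complementary, with ranks $k$ and $n-k$.

Next we estimate the nonlinear terms. The map $B(w)$ is obtained by setting $w'=w$ in a bilinear map that satisfies

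$$\|E(w)V(w')+U(w')F(w)\|\le\|w\|\,[w']\le\kappa^{-1/2}N(w)N(w').$$

Expanding $(I+E)^{-1}$ and $(I+F)^{-1}$ in geometric series gives $G(w)=\sum_{j\ge2}G^{(j)}(w,\dots,w)$. Here $G^{(j)}$ is the $j$-linear map, with values in pairs of square matrices, obtained by giving each factor its own argument. Its first and last variable factors are of type $U$ or $V$, and therefore

$$\|G^{(j)}(w^1,\dots,w^j)\|\le[w^1]\,[w^j]\prod_{1<i<j}\|w^i\|\le\kappa^{-1}\prod_{i=1}^jN(w^i).$$

The factors $\kappa^{-1/2}$ and $\kappa^{-1}$ cancel the factors $\sqrt\kappa$ and $\kappa$ in (10). Put

$$\eta:=\kappa\|\delta\|<\frac1{16},\qquad \psi(\tau):=2\tau^2+\frac{\sqrt2\,\tau^2}{1-\tau},$$

and note that $\psi(\tau)\le4\tau^2$ for $0\le\tau\le1/8$. If $\tau:=N(w)\le1/8$, then (10) yields

$$N(\Phi_\delta(w))\le\kappa\|r(\delta)\|+\kappa\|\Delta\mathcal A\|\tau+\psi(\tau)\le\eta+4\tau^2<\frac18. \tag{13}$$

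A $j$-linear map of norm one, evaluated at $(w,\dots,w)$, has Lipschitz constant at most $j\tau^{j-1}$ on the ball of radius $\tau$. Hence, on the ball $N(w)\le1/8$, the Lipschitz constant of $\Phi_\delta$ with respect to $N$ is at most

$$\eta+\psi'(1/8)\le\frac1{16}+\frac12+\frac{15\sqrt2}{49}<1 .$$

So $\Phi_\delta$ has exactly one fixed point $w(\delta)$ in this ball. The iterates of $\Phi_\delta$ starting from $0$ are holomorphic in $\delta$, are real for real $\delta$, and converge uniformly on (7). Thus $z(\delta):=\bar z+w(\delta)$ is holomorphic, and for real $\delta$ it is a strictly complementary solution of $d+\delta$.

Let $\tau=N(w(\delta))$. By (13) we have $\tau\le\eta+\tau/2$, so that $\tau\le2\eta<1/8$. Thus $w(\delta)$ lies in the interior of the ball, and by (12) the solution $z(\delta)$ is isolated. Since the solution set is convex, it is the only solution.

The bound $\tau\le2\eta$ gives the first estimate in (8). Applying (10) to $w(\delta)-Kr(\delta)=L(-J_\delta w,G(w),B(w))$, with $w=w(\delta)$, gives

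$$N\big(w(\delta)-Kr(\delta)\big)\le\eta\tau+4\tau^2\le18\eta^2,$$

which is the second. Finally, for $\delta\ne0$ the function $t\mapsto w(t\delta)$ is holomorphic and bounded by $1/8$ for $|t|<1/(16\eta)$. Cauchy's estimate gives (9). $\square$

For part (b) we need a converse to the theorem of Freund and Jarre.

**Lemma 2** *Let $d$ be arbitrary data. Suppose that solutions $z(\delta)$ of $d+\delta$ can be chosen, for all small real $\delta$, in such a way that $X(\delta)$ is differentiable at $0$. Then $d$ is regular.*

**Proof.** Put $\bar z=z(0)$, and let a dot denote the derivative at $0$ in the direction $(0,p,Q)$. If $\bar Xv=0$, then $v^TX(\delta)v$ is minimal at $\delta=0$. Hence the compression of $\dot X$ to $\ker\bar X$ is zero. If $\bar X\mathcal A^*(u)=0$, it follows that $p^Tu=\dot X\bullet\mathcal A^*(u)=0$ for all $p$, and so $u=0$. The linear system

$$X(\delta)\,(\mathcal A+\Delta\mathcal A)^*(y)=X(\delta)\,(C+\Delta C),$$

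which $y(\delta)$ satisfies, therefore has full column rank for small $\delta$. Its normal equations show that $y(\delta)$ is differentiable at $0$, and then so is $S(\delta)$.

For each $r=(p,Q)$ we thus obtain a derivative $\dot z(r)$ that satisfies (3). As above, the compression of $\dot S$ to $\ker\bar S$ is zero. In a common orthonormal eigenbasis of $\bar X$ and $\bar S$, with eigenvalues $\lambda_i$ and $\sigma_i$, equation (3) implies

$$(\sigma_i+\sigma_j)\dot X_{ij}+(\lambda_i+\lambda_j)\dot S_{ij}=0$$

for the scalar entries. If both coefficients vanish, then $\dot X_{ij}=\dot S_{ij}=0$ by the two compression properties. In every case, $(\dot X_{ij},\dot S_{ij})$ lies on a line through the origin that does not depend on $r$. Hence $\omega(\dot z(r),\dot z(r'))=0$ for all $r,r'$. Furthermore, by (5),

$$Jw=0\ \text{ and }\ \omega(w,\dot z(r'))=0\ \text{ for all } r'\qquad\Longrightarrow\qquad w=0. \tag{14}$$

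Let $z'$ be any solution of $d$. The nonnegative functions $X'\bullet S(\delta)$ and $S'\bullet X(\delta)$ vanish at $0$, and so $\omega(z',\dot z(r'))=0$ for all $r'$. This also holds for $\bar z$, and (14) gives $z'=\bar z$.

Finally, let $v\in\ker\bar X\cap\ker\bar S$, and put $r=(\mathcal A(vv^T),0)$. Then (14) applies to $w=\dot z(r)-(vv^T,0,0)$, so that $\dot X=vv^T$. Since $v^T\dot Xv=0$, we conclude that $v=0$. Thus $\bar X+\bar S\succ0$. $\square$

**Proof of Theorem 1(b).** The first inequality follows from (a), and the second from Lemma 2.

The number $\gamma$ is an eigenvalue of $\bar X$ or of $\bar S$, with a unit eigenvector $v$. In the first case take $\Delta b=-\gamma\mathcal A(vv^T)$, and in the second take $\Delta C=-\gamma vv^T$. Subtracting $\gamma vv^T$ from the corresponding matrix gives a solution of the perturbed data that is not strictly complementary. Hence $\rho\le\gamma$.

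It remains to prove that $\rho\le4\gamma\epsilon$, where $\epsilon:=\frac52\sqrt{\Gamma/(\gamma\kappa)}$. Since $\rho\le\gamma$, we may assume that $\epsilon\le1/4$. Choose a real $w=Kr$ with $\|w\|=1$ and $\|r\|=1/\kappa$. Let $w^{\rm d}=(X^{\rm d},y,S^{\rm d})$, where $X^{\rm d}=\operatorname{diag}(X_{11},0)$ and $S^{\rm d}=\operatorname{diag}(0,S_{22})$. By (11),

$$\|w-w^{\rm d}\|^2=2\|X_{12}\|^2+2\|S_{12}\|^2\le\frac{2\Gamma}\gamma[w]^2\le\frac{2\Gamma}{\gamma\kappa}.$$

The $y$-component of $w-w^{\rm d}$ is zero. Using (1) and $\kappa\ge1$, we obtain

$$\|Jw^{\rm d}\|\le\frac1\kappa+\|w-w^{\rm d}\|\le\epsilon,\qquad \|w^{\rm d}\|^2\ge1-\epsilon^2\ge\frac{15}{16}.$$

In particular, $\|S^{\rm d}\|\le\|y\|+1/4$. If $\|X^{\rm d}\|$ and $\|y\|$ were both less than $1/4$, we would have $\|w^{\rm d}\|^2<3/8$. So one of them is at least $1/4$. Accordingly, there is a map $\Delta\mathcal A$ of rank at most one, with $\|\Delta\mathcal A\|\le4\epsilon$, such that

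$$(\mathcal A+\Delta\mathcal A)(X^{\rm d})=0\qquad\text{or}\qquad(\mathcal A+\Delta\mathcal A)^*(y)+S^{\rm d}=0 .$$

Choose $\Delta b$ and $\Delta C$ so that $r(\delta)=0$. Then $\|\delta\|\le4\gamma\epsilon$. For all small $|t|$, the triple $\bar z+t(X^{\rm d},0,0)$, respectively $\bar z+t(0,y,S^{\rm d})$, is a solution of $d+\delta$. Thus $d+\delta$ is not regular. $\square$

Part (c) does not follow from Cauchy's estimate, because we have no bound for $z(\delta)$ on the whole ball of radius $R$. Weak duality does, however, give a bound on a real segment. The next lemma shows that this suffices for algebraic functions of bounded degree.

**Lemma 3** *For each integer $\nu\ge1$ there is a constant $M_\nu$ with the following property. Let $h$ be holomorphic for $|t|<s$, and suppose that $h$ is constant or takes no value at more than $\nu$ points. If $|h(t)|\le a$ for real $t\in(0,s)$, then $|h'(0)|\le M_\nu a/s$.*

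**Proof.** We may take $s=a=1$. Suppose that there are such functions $h_i$ with $|h_i'(0)|\to\infty$. Each nonconstant $h_i$ has at most $2\nu$ points at which its value is $2$ or $3$. Along a subsequence, these points converge to a finite subset $Z$ of the closed unit disc. Let $\Omega$ be the open disc with $Z$ removed; it is connected. On each compact subset of $\Omega$, the functions eventually omit the values $2$ and $3$.

By Montel's theorem, a further subsequence converges locally uniformly on $\Omega$, either to a holomorphic function or to $\infty$. The bound on $(0,1)$ excludes the second case. The subsequence is therefore bounded on a circle about $0$ that avoids $Z$. Cauchy's estimate then bounds $h_i'(0)$, a contradiction. $\square$

**Proof of Theorem 1(c).** By (a) and the identity theorem, the maps in the definition of $R$ are restrictions of a single holomorphic map $z$ on the ball $\|\delta\|<R$. By (b), $R\le\gamma$.

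Let $Y,Q\succeq0$ satisfy $\|(Y,Q)\|=1$. Put $p=\mathcal A(Y)$ and $r=(p,Q)$, so that $\|r\|\le1$. For $|t|<R$, write $(X(t),y(t),S(t))$ for the value of $z$ at $(0,tp,tQ)$, and define the holomorphic functions

$$\varphi(t):=(b+tp)^T(y(t)-\bar y),\qquad h(t):=\varphi(t)/t .$$

For real $t\in(0,R)$, the points $\bar X+tY$ and $(\bar y,\bar S+tQ)$ are feasible for the perturbed programs, whose optimal value is $(b+tp)^Ty(t)$. Weak duality gives

$$0\le\varphi(t)\le(\bar X+tY)\bullet(\bar S+tQ)\le t\sqrt n\,\Gamma+t^2/2 .$$

Hence

$$|h(t)|\le2\sqrt n\,\Gamma\qquad\text{for }0<t<R. \tag{15}$$

Next we bound the number of points at which $h$ takes a given value. Consider the set of all real tuples $(d,\bar y,Y,Q,t,a)$ such that $t>0$ and the data $(\mathcal A,\,b+t\mathcal A(Y),\,C+tQ)$ have a solution $(X,y,S)$ with

$$ta=(b+t\mathcal A(Y))^T(y-\bar y).$$

By the Tarski–Seidenberg theorem, membership in this set is determined by the signs of finitely many polynomials that depend only on $n$ and $m$. Since $m\le n(n+1)/2$, the sum of their degrees is at most some $\nu=\nu(n)$.

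Now fix $(d,\bar y,Y,Q)$. Each $t$ admits at most one $a$, because the optimal value is unique. The resulting subset of the $(t,a)$-plane thus has no interior point. Each of its points is therefore a zero of one of those polynomials that do not vanish identically in $(t,a)$, since otherwise all the signs would be locally constant. The product $\Pi$ of these polynomials is nonzero, has degree at most $\nu$, and satisfies $\Pi(t,h(t))=0$ on $(0,R)$.

By the identity theorem, some factor $\Pi_0$ of $\Pi$, irreducible over $\mathbb C$, satisfies $\Pi_0(t,h(t))=0$ for all $|t|<R$. If $h$ takes a value $a_0$ at more than $\nu$ points, then $\Pi_0(\cdot,a_0)$ vanishes identically. In that case $\Pi_0$ is a constant multiple of $a-a_0$, and $h$ is constant. So Lemma 3 applies, and (15) gives

$$|\varphi''(0)|=2|h'(0)|\le\mu:=\frac{4M_\nu\sqrt n\,\Gamma}{R}. \tag{16}$$

We now relate $\varphi''(0)$ to $\kappa$. For real $t$, the nonnegative function $s\mapsto X(t)\bullet S(s)$ vanishes at $s=t$, and so $X(t)\bullet\frac{d}{dt}S(t)=0$. Therefore

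$$\varphi'(t)=p^T(y(t)-\bar y)+X(t)\bullet\Big(Q-\frac{d}{dt}S(t)\Big)=p^T(y(t)-\bar y)+Q\bullet X(t).$$

Define an operator $H$ on $\mathbb R^m\times\mathcal S^n$ by $Hr:=(\dot y,\dot X)$, where $(\dot X,\dot y,\dot S)=Kr$. Then $\varphi''(0)=\langle Hr,r\rangle$. The operator $H$ is self-adjoint, since (4) gives

$$\langle Hr,r'\rangle-\langle r,Hr'\rangle=\omega(Kr,Kr')=0 .$$

For an arbitrary pair $u=(Y,Q)$ of symmetric matrices, let $q(u):=\langle Hr,r\rangle$ with $r=(\mathcal A(Y),Q)$. By (16), we have $|q(u)|\le\mu\|u\|^2$ if both matrices are positive semidefinite. In general, split both matrices into their positive and negative parts, $u=u_+-u_-$. Then

$$|q(u)|=|2q(u_+)+2q(u_-)-q(u_++u_-)|\le3\mu\|u\|^2 .$$

Taking $Y=\mathcal A^*(p)$ and using (1), we obtain $\|H\|\le3\mu$. Since $\|\dot S\|\le\|Q\|+\|\dot y\|$, it follows that $\kappa\le6\mu+1$. As $R\le\Gamma$, this gives

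$$\kappa\le(24M_\nu\sqrt n+1)\,\Gamma/R,$$

which proves (c). $\square$

The lower and upper bounds for $R$ involve $\gamma$ and $\Gamma$, respectively. The ratio of these two numbers depends on the coordinates in which the program is written. With $W=\operatorname{diag}(\Lambda^{-1/2},\Sigma^{1/2})$, the substitution $X\mapsto WXW$, $S\mapsto W^{-1}SW^{-1}$ turns any regular program into an equivalent one with $\bar X+\bar S=I$. After that, (1) can be restored. We call the resulting data *balanced*. For balanced data, Theorem 1 takes the following form.

**Corollary 1** *Every regular program, when written in balanced form and with perturbations measured by (2) in that form, satisfies*

$$\frac1{16\kappa}\le R\le\frac{c_n}\kappa\qquad\text{and}\qquad\frac1{16\kappa}\le\rho\le\frac{10}{\sqrt\kappa}.$$

## 4 Discussion

By Theorem 1(a) and Lemma 2, $\rho$ is the radius of the largest open real ball on which solutions exist and can be chosen differentiably. For fixed $n$, Corollary 1 determines the order of $R$, but it leaves a range for $\rho$. The following examples show that both ends of this range occur.

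**Example 1** Let $0<\alpha<1$ and $\beta=\sqrt{1-\alpha^2}$, and take

$$A^{(1)}=\begin{bmatrix}\alpha&0\\0&\beta\end{bmatrix},\qquad A^{(2)}=\frac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad b=\begin{bmatrix}\alpha\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

These data are regular and balanced, with $\bar X=\operatorname{diag}(1,0)$, $\bar y=0$ and $\bar S=C$. For $r=(p,Q)$, system (3) gives

$$\dot X_{11}=p_1/\alpha,\qquad\dot y_1=Q_{11}/\alpha,\qquad\dot S_{22}=Q_{22}-\beta Q_{11}/\alpha .$$

The other components do not depend on $\alpha$. Thus $\alpha\kappa\to\sqrt2$ as $\alpha\to0$.

For $\Delta b=-b$, the triple $(0,0,C)$ is a solution that is not strictly complementary. Hence $R\le\rho\le\alpha$, and both radii have order $1/\kappa$. The example also shows that the constant $1/16$ in (7) cannot be replaced by any number greater than $\sqrt2$.

**Example 2** For small $\alpha>0$, take

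$$A^{(1)}=\begin{bmatrix}2&0&0\\0&2&1\\0&1&2\end{bmatrix},\qquad A^{(2)}=\begin{bmatrix}0&\alpha&\alpha\\\alpha&1&0\\\alpha&0&-1\end{bmatrix},\qquad b=\begin{bmatrix}2\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix}.$$

The constraint matrices are orthogonal to each other. Normalizing them changes the estimates below only by factors that are bounded independently of $\alpha$. A solution is $\bar X=\operatorname{diag}(1,0,0)$, $\bar y=0$, $\bar S=C$, and it satisfies $\bar X+\bar S=I$. We show that $\rho$ is at least a constant multiple of $\alpha$.

We first claim that there is a $\theta>0$ such that, for all small $\alpha$ and all unit vectors $(a,u,c)$, the matrix $M=aA^{(1)}+uA^{(2)}+cC$ has distance at least $\theta\alpha$ from the matrices of rank at most one. Otherwise, all $2\times2$ minors of $M$ would be $o(\alpha)$ along some sequence with $\alpha\to0$. The two minors with columns $\{2,3\}$ and rows $\{1,2\}$ and $\{1,3\}$ add up to $-2\alpha u^2$, and so $u\to0$. In the limit, some matrix $aA^{(1)}+cC$ with $a^2+c^2=1$ would have rank at most one. But if $a\ne0$, both diagonal blocks of this matrix are nonzero, and if $a=0$, it equals $\pm C$. This proves the claim.

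Now perturb the data by at most $\theta'\alpha$, where $\theta'>0$ is a sufficiently small constant. Every nontrivial combination of the perturbed matrices $A^{(1)},A^{(2)},C$ then has rank at least two. The primal program remains strictly feasible, because $I/3$ is feasible for the original data. So does the dual program, because $A^{(1)}\succ0$. Thus a solution $(X,y,S)$ exists. It satisfies $X\ne0$ and $\operatorname{rank}S\ge2$, and so it is strictly complementary with $\operatorname{rank}X=1$.

The kernel of $S$ and the first constraint determine $X$ uniquely. If $(y',S')$ were a second dual solution, then $S$ and $S'$ would vanish on the range of $X$ and be positive definite on the plane $\ker X$. Some nontrivial combination $S-sS'$ would then have rank at most one, which is impossible. Hence the perturbed data are regular, and $\rho\ge\theta'\alpha$.

For $p=(0,1)$ and $Q=0$, system (3) gives $\dot y_1=0$ and $4\alpha^2\dot y_2=1$. Thus $\kappa$ is at least a constant multiple of $\alpha^{-2}$. Together with Corollary 1, this shows that

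$$\kappa=\Theta(\alpha^{-2}),\qquad R=\Theta(\alpha^2),\qquad\rho=\Theta(\alpha).$$

The upper bound for $\rho$ therefore has the right order. In this example the solution is real analytic far beyond the ball on which its Taylor series converges, and the series is limited by singularities at complex data.

The example also separates Theorem 1 from the Kantorovich approach. Taking $G_1=0$ and $G_2=\operatorname{diag}(1,-1)$ in Lemma 1 gives $\|L(0,G,0)\|=\Theta(\alpha^{-2})$. So the inverse Jacobian has norm of order $\kappa$ even when it is restricted to residuals of the complementarity equation. The Kantorovich condition then certifies a radius of order $\alpha^4$, whereas (7) gives the true order $\alpha^2$ of $R$.

All constants in Theorem 1(a) and (b) are explicit and independent of the dimension. The constant $c_n$ in part (c) comes from quantifier elimination and a compactness argument, and we have not determined how it must grow with $n$.
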